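# The Penrose Condition Beyond Party Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Penrose condition entitles each party to a number of seats proportional to the square root of its votes, rounded down. The Thiele rule with weights $1, 1/4, 1/9, \ldots$ is known to satisfy it when voters stick to party lists. We ask whether the guarantee can be kept when voters approve candidates across party lines. We formulate a square-root analogue of the axiom EJR+, in which quotas are computed from the most favorable partition of the voters into cohesive parties. We prove that every election with nonempty approval ballots has a committee satisfying this axiom exactly, and that no Thiele rule always selects only such committees. More generally, a Thiele rule satisfies the analogous axiom for some law relating votes to seats if and only if its weights are proportional to $1/\binom{j+r-1}{j-1}$ for a real $r\ge 1$. The case $r=1$ is Proportional Approval Voting. The case $r=2$, with weights $1, 1/3, 1/6, 1/10, \ldots$, meets the square-root quotas up to half a seat.

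## 1 Introduction

Some assemblies deliberately give small groups more seats per head than large ones. The best-known formula of this kind is the square-root law of Penrose (1946). It is easy to apply when the electorate comes divided into states or parties. If voters may support individual candidates from several lists, as under panachage, then groups of like-minded voters overlap, and it is no longer clear what each of them can be promised.

Brill, Laslier, and Skowron (2018) studied approval-based multiwinner rules on party-list profiles. They showed that Proportional Approval Voting (PAV) respects lower quota, and that the Thiele rule with weights $1/j^2$ respects its square-root counterpart, the *Penrose condition*. The first guarantee does not depend on party discipline. On every profile, PAV satisfies *extended justified representation* (Aziz et al., 2017) and its strengthening EJR+ (Brill and Peters, 2023). This paper asks whether the second guarantee extends in the same way.

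One difficulty is that the Penrose quota of a group depends on how the other voters are divided. A party with 10% of the votes deserves a quarter of the seats against a single rival, but only a tenth against nine rivals of its own size. To the best of our knowledge, the existing guarantees for degressive rules on general profiles ignore this division. They depend on the group's share of the electorate and on the committee size. Such bounds were given for Thiele rules by Janson (2018) and Skowron (2021), and for variants of Phragmén's rule by Jaworski and Skowron (2022). The latter observe that their degressive guarantees are weaker than the linear ones even for small groups.

Other work comes close in different ways. Lackner and Skowron (2021) characterize Thiele rules, including the one with weights $1/j^2$, by consistency and their behavior on party lists. Dong and Peters (2026) derive EJR+ axiomatically from lower quota, Baychkov et al. (2026) extend upper quota and near quota to approval ballots, and Becker and Frank (2025) let the quota depend on the instance. In these three papers, quotas are linear in the size of a group.

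We compute quotas from any partition of the voters into groups that agree on enough candidates to act as parties. The guarantee is then required for *every* group that supports an unelected candidate, including groups that cut across the partition. The resulting axiom, *Penrose-EJR+*, coincides with the Penrose condition on party lists.

Our main result is that Penrose-EJR+ can be satisfied in every election with nonempty ballots, without any loss in the quotas. However, no Thiele rule satisfies it. Under the weights $1/j^2$, a party can lose its only seat because the supporters of other parties approve some independent candidates as well. We also determine all Thiele rules that have a guarantee of this form for some law. Their weights are the reciprocals of the natural, triangular, or tetrahedral numbers, or of another sequence in the one-parameter family that contains these.

Section 2 introduces the axiom. Section 3 proves that it can always be satisfied. Section 4 is devoted to Thiele rules, and Section 5 concludes.

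## 2 Quotas With and Without Party Lists

An *instance* consists of a set $N$ of $n$ voters, a set $C$ of candidates, a committee size $k\le |C|$, and a ballot $A_i\subseteq C$ for each voter $i$. Throughout the paper, ballots are nonempty. We write $N(c)$ for the set of voters approving $c$, and $u_i(W)=|A_i\cap W|$ for $W\subseteq C$.

Given a real sequence $w=(w_1,w_2,\ldots)$, let $f(u)=w_1+\dots+w_u$, with $f(0)=0$. The rule *$w$-Thiele* selects all size-$k$ committees $W$ maximizing the *score* $\sum_{i\in N} f(u_i(W))$.

### 2.1 Party Lists and the Penrose Condition

In a *party-list instance* there are $p$ disjoint lists of $k$ candidates each, and every voter approves exactly one list. Let $v_j$ be the number of voters approving list $j$. A committee satisfies the *Penrose condition* if, for every $j$, it contains at least
$$\left\lfloor k\,\frac{\sqrt{v_j}}{\sqrt{v_1}+\dots+\sqrt{v_p}}\right\rfloor$$
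candidates from list $j$. Equivalently, party $j$ has quota $\sqrt{v_j/D}$, where the divisor $D$ is chosen so that the quotas add up to $k$.

### 2.2 Party Systems and Justified Representation

A *law* is an increasing bijection $\zeta\colon[0,\infty)\to[0,\infty)$. We write $\alpha=\zeta^{-1}$. Given a divisor $D>0$, a group $S\subseteq N$ has *mass* $m(S)=|S|/D$ and *quota* $\zeta(m(S))$.

**Definition 1 (Party system).** A *party system with divisor $D$* is a partition of $N$ into nonempty groups $N_1,\dots,N_p$, called parties, whose quotas $q_j=\zeta(m(N_j))$ satisfy
$$\sum_{j=1}^p q_j\le k \qquad\text{and}\qquad \Big|\bigcap_{i\in N_j}A_i\Big|\ge q_j\quad\text{for all } j.$$
If such a partition exists, $D$ is *feasible*. We write $m_j=m(N_j)$.

The partition into singletons shows that all large divisors are feasible. There are finitely many partitions and $\zeta$ is continuous, so a least feasible divisor exists.

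**Definition 2 ($\zeta$-EJR+).** Fix a divisor $D$ and a positive integer $\ell$. An *$\ell$-objection* against $W\subseteq C$ is a pair $(c,S)$ with $c\notin W$ and $S\subseteq N(c)$ such that
$$\zeta(m(S))\ge \ell\qquad\text{and}\qquad u_i(W)<\ell\quad\text{for all } i\in S.$$
A size-$k$ committee satisfies *$\zeta$-EJR+* if there is no objection against it for any feasible divisor. A rule satisfies $\zeta$-EJR+ if all its winning committees do. For $\zeta(x)=\sqrt x$ we speak of *Penrose-EJR+*.

It suffices to check the least feasible divisor. Adding candidates to $W$ never creates an objection. Moreover, a feasible divisor stays feasible when voters approve additional candidates, so crossing party lines never lowers the quota of any group.

**Proposition 1.** *If $\zeta(x)=x$ and $n\ge k$, then $\zeta$-EJR+ is EJR+. On party-list instances, Penrose-EJR+ is the Penrose condition.*

*Proof.* For $\zeta(x)=x$, feasibility requires $D\ge n/k$, and singletons attain this bound when $n\ge k$. Definition 2 with $D=n/k$ is the definition of EJR+.

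On a party-list instance, the members of each party in a party system approve the same list. Splitting a group increases the sum of square roots, so the least feasible divisor is the one from Section 2.1. For this divisor, an objection exists exactly if some list has fewer seats than its quota rounded down. ∎

**Example 1.** Let $k=10$, and let five parties have $90, 40, 40, 40, 10$ votes. For the square-root law, $D=10$ gives the quotas $(3,2,2,2,1)$, and the Penrose condition forces this seat distribution. Now let 30 voters from each of the three middle parties also approve an independent candidate $c$. These 90 voters have quota 3 and only two representatives each, so they have a 3-objection. Replacing one member of a middle party by $c$ leaves no objection for $D=10$.

In this example the parties' quotas already use up all seats, and the new group has to be served nevertheless. The next section shows that this is always possible.

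## 3 Committees Respecting Degressive Quotas

### 3.1 Concave Laws up to One Seat

We begin with an approximate result. Its proof gives the parties some seats in advance and then uses the greedy procedure and charging argument of Brill and Peters (2023).

**Proposition 2.** *Let $\zeta$ be a concave law and let $D$ be feasible. There is a size-$k$ committee against which every $\ell$-objection $(c,S)$ has $\zeta(m(S))<\ell+1$.*

*Proof.* Fix a party system with divisor $D$. For each $j$, choose a supporting line $\zeta(x)\le\beta_j+\sigma_jx$ with equality at $x=m_j$. Then $0\le\beta_j\le q_j$. Elect $\lfloor\beta_j\rfloor$ candidates approved by all of $N_j$.

Next, consider the values of $\ell$ in decreasing order. While some $\ell$-objection $(c,S)$ has $m(S)\ge\alpha(\ell+1)$, elect $c$ and charge $1/(D\alpha(\ell+1))$ to each voter in $S$. The charges for $c$ add up to at least 1.

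Suppose a voter in $N_j$ is last charged at level $\ell$. The number of her charges is at most
$$\ell-\lfloor\beta_j\rfloor\le \ell+1-\beta_j\le\sigma_j\,\alpha(\ell+1),$$
and none exceeds the last one. She therefore pays at most $\sigma_j/D$. Hence at most $\sum_j(\beta_j+\sigma_jm_j)=\sum_j q_j\le k$ candidates are elected. Fill the remaining seats arbitrarily. ∎

The loss of one seat matters most for small groups, which degressive proportionality is meant to protect. A group with quota below 2 is promised nothing. For the square-root law, the loss can be removed.

**Theorem 1.** *Every instance has a committee satisfying Penrose-EJR+.*

For the rest of this section, let $\zeta(x)=\sqrt x$ and fix a party system with divisor $D$, so that $m_j=q_j^2$. We construct a set of at most $\sum_j q_j$ candidates against which there is no objection for $D$. The theorem follows by taking the least feasible divisor and filling the remaining seats.

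Call a party, and its voters, *large* if $q_j\ge2$ and *small* otherwise. For each party, fix a *leader* $c_j\in\bigcap_{i\in N_j}A_i$. Different parties may have the same leader.

### 3.2 Groups Deserving at Least Three Seats

The first stage removes all $\ell$-objections with $\ell\ge 3$ and records how many seats it uses. Let $a(0)=0$, $a(1)=1/9$, and $a(u)=1/3$ for $u\ge 2$.

**Lemma 1.** *There is a set $W_1\subseteq C$ with no $\ell$-objection for $\ell\ge3$, such that $u_i(W_1)\ge1$ for every large voter $i$, and*
$$|W_1|\le\sum_{j\text{ large}}q_j-\frac14\,m\big(\{i\text{ large}: u_i(W_1)=1\}\big)+\frac1D\sum_{i\text{ small}}a(u_i(W_1)).\tag{1}$$

*Proof.* We maximize a Thiele-like score from which a price is subtracted for each seat. Every seat is assigned to a group of voters, and its price depends on the size of that group.

**Step 1.** We first define the objective. Let $g\colon(0,1/4]\to\mathbb R$ be the continuous function with $g(1/4)=0$ that, for each integer $u\ge2$, is affine on $[1/(u+1)^2,1/u^2]$ with slope
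$$1-\frac{u^2}{(u-1)(2u+1)}=1-\frac{1}{2-1/u-1/u^2}.$$
These slopes increase with $u$ and lie in $[1/5,1/2)$. Thus $g$ is strictly increasing, concave, and 1-Lipschitz. The function $\bar g(y)=y-g(y)$ satisfies
$$\bar g\Big(\frac1{u^2}\Big)-\bar g\Big(\frac1{(u+1)^2}\Big)=\frac1{(u-1)(u+1)^2}\qquad(u\ge2).\tag{2}$$
For $t\ge1$, let
$$\pi_i(t)=\begin{cases}1/(t+1)^2&\text{if $i$ is large,}\\ 1/\max(t,3)^2&\text{if $i$ is small.}\end{cases}$$

A *mandate* is a pair $(c,S)$ with $S\subseteq N(c)$ and $m(S)\ge4$. A set $M$ of mandates is *admissible* if the following two conditions hold.

- Distinct mandates with the same candidate have disjoint groups.
- If party $j$ is large and $(c_j,S)\in M$, then $S\cap N_j=\emptyset$.

Let $t_i$ be the number of mandates in $M$ whose group contains $i$, and set
$$\Phi(M)=\frac1D\sum_{i\in N}\sum_{s=1}^{t_i}g(\pi_i(s))-\sum_{(c,S)\in M}m(S)\,g\Big(\frac1{m(S)}\Big).$$
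Among the admissible sets maximizing $\Phi$, let $M$ be one of maximum size. Let $W_1$ consist of the candidates occurring in $M$ and the leaders of the large parties. By admissibility, $u_i(W_1)\ge t_i+1$ for large voters and $u_i(W_1)\ge t_i$ for small voters.

**Step 2.** Suppose that $(c,S)$ is an $\ell$-objection against $W_1$ with $\ell\ge3$. Then $M\cup\{(c,S)\}$ is admissible, since $c\notin W_1$. Every $i\in S$ has $u_i(W_1)<\ell$, and hence $\pi_i(t_i+1)\ge1/\ell^2$. Adding the mandate therefore increases $\Phi$ by at least
$$m(S)\Big(g\Big(\frac1{\ell^2}\Big)-g\Big(\frac1{m(S)}\Big)\Big)\ge\frac15\Big(\frac{m(S)}{\ell^2}-1\Big)\ge0.\tag{3}$$
This contradicts the choice of $M$.

**Step 3.** We next bound $|M|+\Phi(M)$ from above. Consider $(c,S)\in M$, and let $y$ be the average of $\pi_i(t_i)$ over $i\in S$. Deleting the mandate does not increase $\Phi$. Together with the concavity of $g$, this gives
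$$0\le\frac1D\sum_{i\in S}g(\pi_i(t_i))-m(S)\,g\Big(\frac1{m(S)}\Big)\le m(S)\Big(g(y)-g\Big(\frac1{m(S)}\Big)\Big).$$
Thus $y\ge1/m(S)$, and by the Lipschitz property the right-hand side is at most
$$m(S)\,y-1=\frac1D\sum_{i\in S}\pi_i(t_i)-1.$$
Rearranging, we obtain
$$1-m(S)\,g\Big(\frac1{m(S)}\Big)\le\frac1D\sum_{i\in S}\bar g(\pi_i(t_i)).$$
Summing over $M$ and adding the first term of $\Phi$ to both sides yields
$$|M|+\Phi(M)\le\frac1D\sum_{i\in N}P_i(t_i),\tag{4}$$
where $P_i(0)=0$ and $P_i(t)=\sum_{s=1}^tg(\pi_i(s))+t\,\bar g(\pi_i(t))$ for $t\ge 1$. We have $P_i(1)=\pi_i(1)$ and, for $t\ge1$,
$$P_i(t+1)-P_i(t)=\pi_i(t+1)-t\big(\bar g(\pi_i(t))-\bar g(\pi_i(t+1))\big).$$

For a large voter, (2) with $u=t+1$ shows that this difference is zero. So $P_i(t)=1/4$ for all $t\ge1$. If such a voter has $u_i(W_1)=1$, then $t_i=0$ and $P_i(t_i)=0$.

For a small voter, the difference is $1/9$ for $t\in\{1,2\}$, and by (2) with $u=t$ it is negative for $t\ge3$. So $P_i(t_i)\le a(t_i)\le a(u_i(W_1))$.

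**Step 4.** Finally, we bound $\Phi(M)$ from below. For each large party $j$, take $\lfloor q_j\rfloor-1$ candidates other than $c_j$ that are approved by all of $N_j$, and give each a mandate with group $N_j$. The resulting set $M^*$ is admissible, and $\Phi(M^*)=\sum_{j\text{ large}}\varphi(m_j)$, where
$$\varphi(x)=x\sum_{s=2}^{\lfloor\sqrt x\rfloor}\Big(g\Big(\frac1{s^2}\Big)-g\Big(\frac1x\Big)\Big).$$
For each integer $u\ge2$, the function $\varphi$ is affine on $[u^2,(u+1)^2]$. Indeed, $x\,g(1/x)$ is affine there, and the additional summand at the right endpoint is zero. The identity $P_i(u-1)=1/4$ for large voters gives $\varphi(u^2)=1+u^2/4-u$.

Thus $\varphi$ linearly interpolates the convex function $1+x/4-\sqrt x$, and so lies above it. Consequently,
$$\Phi(M)\ge\Phi(M^*)\ge\sum_{j\text{ large}}\Big(1+\frac{m_j}4-q_j\Big).\tag{5}$$
The size of $W_1$ is at most $|M|$ plus the number of large parties. Inequality (1) now follows from (4), (5), and the bounds on $P_i$. ∎

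### 3.3 Groups Deserving One or Two Seats

For a party with quota between 1 and 2, we cannot tell in advance whether to spend a seat on its leader, because its voters may also belong to groups that have 2-objections. We therefore elect the leader provisionally.

*Proof of Theorem 1.* Take $W_1$ from Lemma 1. We maintain a set $B$ of candidates and a set $J$ of parties, and let
$$W=W_1\cup B\cup\{c_j:j\in J\}.$$
Initially $B=\emptyset$, and $J$ consists of the small parties with $q_j>1$ and $c_j\notin W_1$.

Each voter has an *account*, which starts at $a(u_i(W_1))$ for small voters and at $0$ for large voters. The *bill* $b_j$ of a party is the sum of its voters' accounts divided by $D$. To *uphold* an $\ell$-objection $(c,S)$ against $W$, we add $c$ to $B$ and charge $1/\ell^2$ to the account of every voter in $S$. This raises the sum of the bills by at least 1.

We repeatedly carry out the first applicable operation among the following.

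1. If some $j\in J$ has $1+b_j>q_j$, remove $j$ from $J$.
2. If there is a 2-objection, uphold it.
3. If there is a 1-objection, uphold it.

The process ends, because each operation enlarges $B$ or shrinks $J$. Since $W\supseteq W_1$, there is no objection against the final set $W$. It remains to bound its size.

**Step 1.** We first bound the final accounts. A 1-objection involves no voter of a party in $J$, and upholding it creates no objections. So once Operation 3 has been used, the other two are never used again. A voter is charged only when $u_i(W)\le1$, and under Operation 3 only when $u_i(W)=0$. Each charge permanently raises $u_i(W_1\cup B)$ by one.

It follows that a large voter is charged at most $1/4$ in total, and only if $u_i(W_1)=1$. The final account of a small voter is

- equal to $1/3$ if $u_i(W_1)\ge2$;
- at most $1/9+1/4=13/36$ if $u_i(W_1)=1$;
- at most $1/2$ if $u_i(W_1)=0$ and she is ever charged under Operation 2;
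- at most $1$ otherwise.

The total increase of the bills is at least $|B|$, and the negative term in (1) covers all charges to large voters. At the end we therefore have
$$|W|\le|W_1|+|B|+|J|\le\sum_{j\text{ large}}q_j+\sum_{j\text{ small}}b_j+|J|.\tag{6}$$

**Step 2.** We show that each small party contributes at most $q_j$ to (6). If $j$ is still in $J$, then $1+b_j\le q_j$, since Operation 1 does not apply. If $q_j\le1$, then $b_j\le m_j\le q_j$. If $c_j\in W_1$, then $b_j\le\frac{13}{36}m_j\le q_j$, since $q_j<2$.

In the remaining case, $1<q_j<2$ and $j$ was removed from $J$ at some moment. Until then, $c_j$ belonged to $W$ but not to $W_1\cup B$. So, until then, a voter $i\in N_j$ was charged at most once, under Operation 2, and only if $u_i(W_1)=0$.

Let $x$ be her account at the moment of removal and $y$ her final account. By Step 1, the pair $(x,y)$ is bounded coordinatewise by one of
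$$(0,1),\qquad(\tfrac14,\tfrac12),\qquad(\tfrac19,\tfrac{13}{36}),\qquad(\tfrac13,\tfrac13).$$
In each case $2x+y\le1$. The bill exceeded $q_j-1$ at the moment of removal. Summing over $N_j$, we find that the final bill satisfies
$$b_j<m_j-2(q_j-1)=q_j+(q_j-1)(q_j-2)<q_j.$$
Hence $|W|\le\sum_jq_j\le k$. ∎

### 3.4 The Role of the Party System

Once a party system is known, the maximization in Lemma 1 can be replaced by local search, as Aziz et al. (2018) did for PAV.

**Proposition 3.** *Given a party system for the square-root law with a rational divisor $D$, a size-$k$ committee with no objection for $D$ can be computed in polynomial time.*

*Proof.* Carry out the construction with masses and quotas defined by $D'=Dk/(k+1)$. The sum of the quotas grows by at most $1/2$. In particular, the new quotas satisfy $\lfloor q_j'\rfloor\le\lceil q_j\rceil$, so the leaders and the set $M^*$ still exist.

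Start from $M^*$. Delete a mandate whenever this increases $\Phi$. Add a mandate whenever it is an $\ell$-objection against the current $W_1$, with $\ell\ge3$, for the original divisor $D$. Objections can be found by inspecting each pair $(c,\ell)$.

By (3), each addition increases $\Phi$ by at least $1/(5k)$. We have $\Phi(M^*)\ge0$ by (5), and by (4) the maximum of $\Phi$ is at most $\frac13\sum_j(q_j')^2\le(k+1)^2$. So there are $O(k^3)$ additions, and hence $O(k^3)$ deletions.

Steps 3 and 4 of Lemma 1 use only that no deletion increases $\Phi$ and that $\Phi(M)\ge\Phi(M^*)$. The second stage therefore ends with at most $\sum_jq_j'<k+1$ candidates and no objection for $D$. ∎

One might try to lower the divisor further by letting voters divide their membership among several parties. For the linear law this does not change the sum of the quotas. For the square-root law it makes even 1-objections unavoidable.

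**Example 2.** Let the voters be the edges of the complete graph on 41 vertices, and let $D=20$ and $k=29$. Each vertex has two candidates, approved by its 40 incident edges. In addition, every set of 20 voters has a candidate approved by exactly those voters.

The 41 stars, each with quota $\sqrt2$ and weight $1/2$, partition the voters fractionally. Their weighted quotas add up to $41/\sqrt2<29$. A set $W$ without 1-objections leaves fewer than 20 voters unrepresented. If exactly $z$ vertices have no candidate in $W$, then
$$|W|\ge41-z+\frac1{20}\binom z2-1=40-\frac{z(41-z)}{40}\ge29.5>k.$$

## 4 Thiele Rules Respecting Degressive Quotas

For a real number $r\ge1$, define the *figurate weights* $w^{(r)}$ by
$$w^{(r)}_1=1,\qquad w^{(r)}_{j+1}=\frac j{j+r}\,w^{(r)}_j,$$
so that $w^{(r)}_j=1/\binom{j+r-1}{j-1}$. For $r=1,2,3$, these are the reciprocals of the natural, triangular, and tetrahedral numbers.

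### 4.1 Figurate Weights

Fix $r\ge1$, let $w=w^{(r)}$, and set $\psi(u)=r-(r-1)f(u)$. We have $\psi(0)=r$ and $\psi(1)=1$. Since $(u+1)w_{u+1}-uw_u=-(r-1)w_{u+1}$, induction gives $\psi(u)=uw_u$ for all $u\ge1$. Thus $\psi$ is positive and non-increasing.

Extend $\psi$ linearly between the integers, and let $\zeta_r$ be the law whose inverse is $\alpha_r(q)=q/\psi(q)$. Then $\alpha_r(\ell)=1/w_\ell$ for positive integers $\ell$, and $\zeta_1$ is the identity. The next proof extends the exchange argument of Aziz et al. (2017) for PAV.

**Theorem 2.** *For every $r\ge1$, the rule $w^{(r)}$-Thiele satisfies $\zeta_r$-EJR+.*

*Proof.* Let $W$ be a winning committee, let $c\notin W$, and put $W^+=W\cup\{c\}$. Removing any member of $W^+$ lowers the score at least as much as removing $c$. A voter with $u_i(W^+)=u\ge1$ contributes $uw_u=\psi(u)$ to the sum of these $k+1$ losses, and the other voters contribute nothing. The sum is therefore at most $\sum_i\psi(u_i(W))$.

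Since $W$ maximizes the score, it minimizes this expression among sets of at most $k$ candidates. Hence every $W^*$ with $|W^*|\le k$ satisfies
$$(k+1)\sum_{i\in N(c)}w_{u_i(W)+1}\le\sum_{i\in N}\psi(u_i(W^*)).\tag{7}$$

Now fix a party system with divisor $D$, so that $|N_j|\psi(q_j)=Dq_j$. The constraints $\lfloor q_j\rfloor\le x_j\le\lceil q_j\rceil$ and $\sum_jx_j\le k$ define an integral polytope containing $(q_1,\dots,q_p)$. The function $\sum_j|N_j|\psi(x_j)$ is affine on it. So some integral point $x$ of the polytope satisfies $\sum_j|N_j|\psi(x_j)\le Dk$.

Let $W^*$ consist of $x_j$ commonly approved candidates for each party $j$. The right-hand side of (7) is then at most $Dk$. An $\ell$-objection $(c,S)$ would make the left-hand side at least $(k+1)|S|w_\ell\ge(k+1)D$, a contradiction. ∎

The rule with $r=2$ also comes close to the square-root law. Unlike the construction of Section 3, it makes no use of a party system.

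**Corollary 1.** *Let $D$ be feasible for the square-root law, and let $W$ be selected by the Thiele rule with weights $1,1/3,1/6,1/10,\ldots$. Then every $\ell$-objection $(c,S)$ against $W$ has quota*
$$\sqrt{m(S)}<\sqrt{\ell(\ell+1)}<\ell+\tfrac12.$$

*Proof.* Here $w_\ell=2/(\ell(\ell+1))$, and $\psi(u)=2/(u+1)$ at the integers. Let $W^*$ consist of $\lfloor q_j\rfloor$ commonly approved candidates for each party. By (7),
$$(k+1)|S|w_\ell\le\sum_j\frac{2|N_j|}{q_j}=2D\sum_jq_j\le2Dk,$$
and thus $m(S)<\ell(\ell+1)$. ∎

### 4.2 Other Weight Sequences

We now show that Theorem 2 lists all Thiele rules that have such a guarantee, whichever law is used.

**Theorem 3.** *Let $\zeta$ be a law and suppose that $w$-Thiele satisfies $\zeta$-EJR+. Then $w$ is a positive multiple of $(1/\alpha(1),1/\alpha(2),\ldots)$, and also a positive multiple of $w^{(r)}$ for some $r\ge1$.*

*Proof.* The first step adapts the party-list characterization of PAV by Brill, Laslier, and Skowron (2018). The remaining steps use ballots that cross party lines.

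**Step 1.** On a party-list instance whose quotas add up to at most $k$, each party must get at least its quota rounded down. Two equal parties competing for $2a$ seats must thus get $a$ seats each in every winning committee. Hence $w_a>w_{a+1}$ for all $a$.

Fix positive integers $a$, $b$, and $Z\ge2$. For a large integer $v$, let $D=v/\alpha(a)$ and $k=a+Zb-1$. Take one party with $v$ voters and $Z$ parties with $v'=\lfloor D\alpha(b-1/Z)\rfloor$ voters each. The first party gets at least $a$ seats, so another party gets at most $b-1$. Moving a seat from the former to the latter does not raise the score. Since $w$ is decreasing, it follows that $vw_a\ge v'w_b$.

Letting $v$ and then $Z$ tend to infinity gives $\alpha(a)w_a\ge\alpha(b)w_b$. By symmetry, $\alpha(j)w_j$ is constant. The constant is positive because $w$ is strictly decreasing, so we may assume that $w_j=1/\alpha(j)$.

**Step 2.** Consider the points $Q_u=(f(u),uw_u)$ for $u\ge1$. If they lie on a line of slope $1-r\le0$, then
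$$(u+1)w_{u+1}-uw_u=(1-r)w_{u+1},$$
which is the recurrence defining $w^{(r)}$.

Assume for contradiction that there is no such line. The first coordinates of the points are distinct, so the differences $Q_y-Q_x$ span either the plane or a line of positive slope. These differences come in opposite pairs. Hence there are finitely many *types* $h$, each given by positive integers $x_h,y_h$ and a real number $\lambda_h\ge0$, such that
$$\sum_h\lambda_h\big(f(y_h)-f(x_h)\big)\ge2\qquad\text{and}\qquad\sum_h\lambda_h\big(y_hw_{y_h}-x_hw_{x_h}\big)\ge2.\tag{8}$$
We include a type with $x_h=y_h=2$ and $\lambda_h=0$.

**Step 3.** We construct an instance, at first giving real masses to the ballots. Let $\varepsilon>0$ be small, let $T$ be a large integer, and let $k=1+T\sum_hx_h$. There are $T$ parties of mass $\alpha(x_h)$ for each type $h$, and one further party $N_0$ of mass $\alpha(1)$. Each party approves its own list of $k$ candidates.

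There is also a set $I$ of $k$ independent candidates. The voters in $N_0$ approve none of them, and all other voters approve a subset of $I$ in addition to their list. In a party of type $h$, mass $\varepsilon\lambda_h$ is spread evenly over the $y_h$-element subsets of $I$. The remaining mass is spread evenly over the $x_h$-element subsets.

We claim that $I$ is the unique winning committee. Let $W\ne I$ be a committee, and let $s\in(0,1]$ be the fraction of $I$ that it omits. Let $X_h$ and $Y_h$ count the members of $W$ in a uniformly random subset of $I$ of size $x_h$ and $y_h$, respectively. For integers $u,z\ge0$, define
$$\begin{aligned}
L_h(u)&=u-x_h-\alpha(x_h)\big(f(u)-f(x_h)\big),\\
\Delta_h(z)&=\mathbb Ef(Y_h+z)-\mathbb Ef(X_h+z)-f(y_h)+f(x_h),\\
G_h(z)&=\varepsilon\lambda_h\Delta_h(z)-\mathbb EL_h(X_h+z).
\end{aligned}$$
We have $L_h(x_h)=0$ and $L_h(u)-L_h(u-1)=1-w_u/w_{x_h}$. So $L_h$ vanishes at $x_h-1$ and $x_h$, and is at least some $\kappa>0$ elsewhere. Since $f$ has increments at most $w_1$, the sum $\sum_h\lambda_h\Delta_h(z_h)$ is at most some $K\ge 0$. The constants $\kappa$ and $K$, like those in the $O$-notation below, depend only on $w$ and the types.

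Suppose a party of type $h$ has $z$ list candidates in $W$. Since $\mathbb EX_h=(1-s)x_h$, passing from $I$ to $W$ changes its score by $z-sx_h+G_h(z)$. The score of $N_0$ grows by at most its number of seats. All lists together have $sk$ seats, while the terms $sx_h$ add up to $s(k-1)$. The total change is therefore at most $s$ plus the sum of the terms $G_h(z)$ over all parties other than $N_0$.

These parties can be divided into $T$ batches, each containing one party of every type. For $T>1/\varepsilon$, the claim thus follows from
$$\sum_hG_h(z_h)\le-\varepsilon s\qquad\text{for all choices of integers } z_h\ge0.\tag{9}$$

**Step 4.** To prove (9), fix a sufficiently small $\delta>0$, depending only on $w$ and the types. There are four cases.

*(a) $s\le\delta$ and all $z_h=0$.* The probability that $X_h\le x_h-2$ is at most $\binom{x_h}2s^2$. Hence $\mathbb Ef(X_h)=f(x_h)-sx_hw_{x_h}+O(s^2)$, and likewise for $Y_h$. By (8),
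$$\sum_h\lambda_h\Delta_h(0)\le-2s+O(s^2)\le-s.$$

*(b) $s\ge1-\delta$.* Each of $X_h$ and $Y_h$ is zero except with probability $O(\delta)$. By (8),
$$\sum_h\lambda_h\Delta_h(z_h)\le-2+O(\delta)\le-s.$$

*(c) $s\le\delta$ and some $z_h\ge1$.* For this type, $X_h=x_h$ with probability at least $1/2$. So $\mathbb EL_h(X_h+z_h)\ge\kappa/2$.

*(d) $\delta<s<1-\delta$.* Take a type with $x_h=2$. For $k\ge2/\delta$, each of the events $X_h=0$ and $X_h=2$ has probability at least $\delta^2/2$. The numbers $z_h$ and $z_h+2$ are not both zeros of $L_h$. So $\mathbb EL_h(X_h+z_h)\ge\kappa\delta^2/2$.

In cases (a) and (b), inequality (9) follows because every $L_h$ is nonnegative. In cases (c) and (d), its left-hand side is at most $\varepsilon K-\kappa\delta^2/2$. This is at most $-\varepsilon$ for a sufficiently small $\varepsilon$, chosen independently of $T$. The claim follows.

Finally, let $D=v/\alpha(1)$ for an integer $v$, and let each ballot of mass $\mu$ be cast by $\lfloor D\mu\rfloor$ voters. For large $v$, the committee $I$ is still the unique winner. The parties form a party system with divisor $D$, in which $N_0$ has quota 1. But $N_0$ approves no member of $I$, so it has a 1-objection. This is the desired contradiction. ∎

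**Corollary 2.** *No Thiele rule satisfies Penrose-EJR+.*

*Proof.* By Theorem 3, we would have $w_j^{(r)}=1/j^2$ for some $r$ and all $j$. The case $j=2$ forces $r=3$, but $w^{(3)}_3=1/10\ne1/9$. ∎

For the weights $1/j^2$, the objecting group in the proof is an actual party whose voters share no candidate with anybody else. The Penrose condition gives it a seat as long as everyone votes by list. It loses that seat only because other voters approve additional candidates.

## 5 Conclusion

The Penrose condition extends from party lists to arbitrary nonempty approval ballots, without any loss in the quotas. The Thiele rule that satisfies it on party lists does not provide this extension, and neither does any other Thiele rule. The Thiele rules whose party-list guarantees do extend form the one-parameter family of figurate rules, which begins with PAV. The second integer member of this family, with weights $1,1/3,1/6,1/10,\ldots$, keeps the square-root guarantee up to half a seat on every profile.

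Two questions remain. For concave laws in general we have proved only the one-seat approximation of Proposition 2, and we do not know whether $\zeta$-EJR+ can always be satisfied exactly. Also, Proposition 3 takes the party system as given. We have not determined the complexity of finding a Penrose-EJR+ committee from the ballots alone.
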